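# SAME STATES, NEW PATHS: WHEN CORRELATED INPUTS PRESERVE THE STATES OF AN SDE FORECASTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained stochastic forecaster can be given new temporal statistics by correlating its noise inputs across time. This is useful only if its distribution of states survives. We study when it does for stochastic differential equations with smooth coefficients of polynomial growth and a stationary law with finite moments. For volume-preserving hypoelliptic noise and any finite sum of Ornstein–Uhlenbeck inputs, we prove a sharp inequality between one-time statistics that holds for every drift and every correlation time. It implies that, if the noise is additive, no such coupling of unchanged diffusivity preserves the stationary law. For isotropic additive noise with one correlation time, retuning the amplitude rescues a gradient drift only if it is linear and isotropic. It rescues a general drift at arbitrarily short correlation times only if the stationary law is Gaussian. The obstruction comes from the way the noise enters. Using Nash's embedding theorem, we show that in dimension at least two, every elliptic diffusion with smooth positive densities and an integrability condition can be rewritten, with the same path law, so that correlating its inputs leaves all one-time laws exactly unchanged. In the stationary case, with countably many inputs and a free amplitude, general couplings then approximate every stationary sequence of frames with that one-time law.

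## 1 INTRODUCTION

Long forecasts of chaotic systems are judged by their statistics. Anonymous (2027) separates these into the distribution of states and their organization in time, and corrects the second after training by replacing independent Gaussian inputs with an AR(1) sequence. In their experiments, which generate a window of frames jointly, the one-time statistics barely move. They note that nothing guarantees this, and leave multi-scale couplings and other architectures open.

The question is most pressing for recurrent forecasters, whose state accumulates past inputs. Correlating the inputs then also correlates the state with the next input. The same issue arises for red-noise parameterizations in climate models (Arnold et al., 2013) and for active particles (Fodor et al., 2016). We therefore ask: *when can temporal dependence be changed without changing the states, and can a forecaster be built so that this is always possible?*

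We work in continuous time. For additive noise, a drift that contracts volume stores information about past inputs at a definite rate, and this forces the states to change. The same path law can, however, be produced by a generator whose state stores no such information.

**Contributions.**

- **We prove a sharp constraint on the states produced by correlated inputs.** It holds for volume-preserving hypoelliptic noise, nonlinear drifts and multi-scale Ornstein–Uhlenbeck couplings (Theorem 1). One such coupling of unchanged diffusivity preserves the stationary law only if the drift and every noise field preserve it separately. For additive noise this never happens (Theorem 2).
- **We show that retuning the amplitude is a Gaussian remedy.** We prove this for isotropic additive noise with one time scale, at any correlation time for gradient drifts and along vanishing correlation times for general drifts (Theorem 3).
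- **We construct generators for which calibration is exact.** In dimension at least two, any sufficiently regular elliptic diffusion has an equivalent generator whose one-time laws do not depend on the coupling (Theorem 4). With countably many inputs and a free amplitude, its couplings approximate any stationary temporal dependence (Theorem 5).

**Relation to prior work.** Stationary laws under colored noise are known explicitly for linear systems (Szamel, 2014). Otherwise they are studied mainly through expansions and closures (Sancho et al., 1982; Hänggi & Jung, 1995; Martin et al., 2021). Theorems 1, 2 and 3(a) involve no expansion. Ma et al. (2015) and Duffield (2026) describe all drifts and diffusion matrices with prescribed one-time laws under *white* inputs. Under correlated inputs the factorization of the diffusion matrix also matters, and Theorem 4 supplies a suitable one. Appendix A credits the tools we use.

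## 2 PROBLEM SETUP: STATE-PRESERVING COUPLINGS

We consider generators on $\mathbb R^d$ of the form

$$\dot X=b(X)+\sum_{i=1}^m V_i(X)\,z_i(t). \tag{1}$$

We write $V$ for the matrix with columns $V_i$. The trained model has white inputs $z=\sqrt2\,\dot W$ in the Stratonovich sense, so its infinitesimal operator is $b\cdot\nabla+\sum_i(V_i\cdot\nabla)^2$.

**Couplings.** Unless stated otherwise, a *coupling* replaces the white input by

$$z=\sum_{j=1}^J s_ju_j,\qquad s_j=\sqrt{D_j/\tau_j},\qquad du_j=-\tau_j^{-1}u_j\,dt+\sqrt{2/\tau_j}\,dW_j. \tag{2}$$

Here $D_j,\tau_j>0$, and the $W_j$ are independent Brownian motions in $\mathbb R^m$. The *diffusivity* is $D=\sum_jD_j$, and the trained model has $D=1$. The Laplace transform of the input autocovariance is

$$T(k)=\sum_j\frac{D_j}{1+k\tau_j}.$$

The *single-scale* case $J=1$ is the small-step form of AR(1) coupling. For the update $x\mapsto x+\delta b(x)+\alpha\sqrt{2\delta}\,z_h$ with input correlation $\rho$, the correspondence is $\rho=e^{-\delta/\tau}$ and $D=\alpha^2(1+\rho)/(1-\rho)$. Thus $(\tau,D)$ encodes both inference-time controls, correlation and amplitude.

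**Assumptions.** A smooth function is *tame* if it and all its derivatives grow at most polynomially.

**(A)** The fields $b,V_i$ are tame, and the trained model has an invariant probability $\mu$ with finite moments of all orders.

**(B)** Each $V_i$ is divergence-free. The $V_i$, together with their iterated Lie brackets with $b$ and with one another, span $\mathbb R^d$ at every point.

Assumption (B) allows hypoelliptic forcing of a few modes and volume-preserving multiplicative noise. It holds for $V=I$, to which any nondegenerate additive noise reduces by a linear change of coordinates. We use the same symbol for a law and its density.

**State preservation.** A coupling *keeps* $\mu$ if the Markov process $(X,u_1,\dots,u_J)$ has an invariant probability with $X$-marginal $\mu$. A vector field $v$ *preserves* $\mu$ if $\operatorname{div}(\mu v)=0$.

## 3 THE STATE-SPACE COST OF TEMPORAL COUPLING

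Define the mean contraction rate and the Fisher information of a law $\nu$ by

$$\Lambda_\nu=-\mathbb E_\nu\operatorname{div}b,\qquad \mathcal I(\nu)=\mathbb E_\nu|V^\top\nabla\log\nu|^2 .$$

Both are one-time statistics. Under (A) and (B), the trained model satisfies the known balance $\Lambda_\mu=\mathcal I(\mu)$. Correlated inputs obey a different relation.

**Theorem 1 (Contraction inequality).** *Assume (A) and (B). Let $\nu$ be the $X$-marginal of an invariant probability under a coupling, and suppose that $\nu$ has finite moments of all orders. Then $\Lambda_\nu\ge0$, and every tame $\varphi$ satisfies*

$$(\mathbb E_\nu\, b\cdot\nabla\varphi)^2\le \Lambda_\nu\,T(\Lambda_\nu/m)\;\mathbb E_\nu|V^\top\nabla\varphi|^2. \tag{3}$$

*If $\nu$ has a smooth density, then*

$$\Lambda_\nu\le T(\Lambda_\nu/m)\,\mathcal I(\nu). \tag{4}$$

For $V=I$ and $b=-kx$, the stationary law is $\mathcal N(0,T(k)I/k)$, and (4) is an equality for every coupling and every $k>0$. At a given contraction rate, no nonlinear drift therefore has smaller Fisher information than the linear one. The proofs for this section are in Appendices B and C.

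**Unchanged diffusivity.** Since $T(k)<D$ for $k>0$, inequality (4) conflicts with the white-noise balance unless the contraction vanishes.

**Theorem 2 (One coupling decides all).** *Under (A) and (B), the following are equivalent:*

1. *Some coupling with $D\le1$ keeps $\mu$.*
2. *$\Lambda_\mu=0$.*
3. *The drift $b$ and every $V_i$ preserve $\mu$.*
4. *Every coupling keeps $\mu$.*

*If some $V_i$ is a nonzero constant vector, all four statements are false.*

The change in the states can be bounded below using ordinary averages.

**Corollary 1 (Size of the change).** *Assume (A) and $V=I$. The observables $-\operatorname{div}b$, $b\cdot\nabla\log\mu$ and $|\nabla\log\mu|^2$ all have $\mu$-mean $\Lambda_\mu>0$. For any $\nu$ as in Theorem 1, at least one of these means changes by a relative amount*

$$\varepsilon\ge\frac{1-\sqrt{T(k)}}{1+\sqrt{T(k)}},\qquad k=\Lambda_\mu/d. \tag{5}$$

For a single scale with $D=1$ and small $k\tau$, the right side is about $k\tau/4$. It depends on the contraction per coordinate and has no further dependence on dimension.

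**Retuned amplitude.** Theorem 2 leaves open the possibility of compensating with $D>1$. This works for $b=-kx$, with $D=1+k\tau$.

**Theorem 3 (Gaussian rigidity).** *Assume (A) and $V=I$, and put $k=\Lambda_\mu/d$.*

*(a) Suppose that $b$ is a gradient. A single-scale coupling keeps $\mu$ if and only if $b(x)=-k(x-x_0)$ for some $x_0$ and $D=1+k\tau$.*

*(b) For arbitrary $b$, suppose that single-scale couplings $(\tau_n,D_n)$ with $\tau_n\to0$ all keep $\mu$. Then $\mu=\mathcal N(x_0,I/k)$ for some $x_0$.*

In physical terms, and within (A), part (a) says that an active Ornstein–Uhlenbeck particle has a Boltzmann position law at some temperature only in an isotropic harmonic trap. This holds in every dimension and at every persistence time.

## 4 PATH-SPACE CONTROL WITH EXACT STATES

We now drop (B), identify the generators that tolerate correlated inputs, and show that they exist. The proofs are in Appendix D.

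### 4.1 WHAT A SAFE GENERATOR MUST SATISFY

**Proposition 1.** *Assume (A) and that each $V_i$ has a complete flow. Give each channel its own correlation time: $z_i=\tau_i^{-1/2}u_i$, with independent scalar processes $u_i$ as in (2). Then $\mu$ is kept for all $(\tau_1,\dots,\tau_m)$ if and only if $b$ and every $V_i$ preserve $\mu$.*

### 4.2 AN EQUIVALENT GENERATOR THAT IS SAFE

The condition in Proposition 1 can be met without changing the forecast law, even for transient forecasts.

Consider a nonexplosive diffusion with operator $b_t\cdot\nabla+a_t:\nabla^2$, smooth coefficients and positive definite $a_t$. Suppose that its one-time densities $\mu_t(x)$ are smooth and positive on $[0,\infty)\times\mathbb R^d$. Its probability-flow drift is

$$w_t=b_t-\mu_t^{-1}\operatorname{div}(\mu_ta_t).$$

We call the diffusion *regular* if, in addition, $\mathbb E_{\mu_t}(|w_t|+\operatorname{tr}a_t)$ is locally integrable in $t$. An input process is *admissible* if it is measurable, independent of $X_0$, and satisfies $\sup_{i,t}\mathbb E|z_i(t)|<\infty$. It need not be Gaussian, Markov or stationary.

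**Theorem 4 (Exact state preservation).** *For every regular diffusion in dimension $d\ge2$, there are smooth fields $V_1(t,x),\dots,V_m(t,x)$, with $m$ depending only on $d$, such that*

$$\dot X=w_t(X)+\sum_iV_i(t,X)\,z_i(t),\qquad X_0\sim\mu_0, \tag{6}$$

*has the following properties.*

*(a) With white inputs, $X$ has the path law of the given diffusion.*

*(b) With any admissible input, each $X_t$ has law $\mu_t$ and is independent of the input process.*

*If the coefficients and $\mu_t$ do not depend on time, the fields can be chosen not to.*

### 4.3 WHAT THE COUPLING CAN REACH

Fixing the states does not disable the control. In the stationary case with $w\in L^2(\mu)$, a single-scale coupling gives

$$\mathbb E|\dot X|^2=\mathbb E_\mu|w|^2+\frac D\tau\,\mathbb E_\mu\operatorname{tr}a .$$

Varying $\tau$ therefore sets the mean squared speed to any value above that of $w$. More general inputs reach much further.

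**Theorem 5 (Universal path control).** *Consider a time-homogeneous regular diffusion in dimension $d\ge2$, started from a stationary law $\mu$. There is a generator (6) with countably many time-independent fields that satisfies Theorem 4(a,b) and the following.*

*For every $\Delta>0$ and every stationary sequence $(Y_n)$ with $Y_0\sim\mu$, there are admissible inputs $z^{(l)}$ for which $(X_{n\Delta})_{n\ge0}$ converges in law to $(Y_n)_{n\ge0}$. Moreover, $z^{(l)}(t)\sim\mathcal N(0,\sigma_l^2I)$ at every time $t$.*

The amplitudes $\sigma_l$ may diverge, and these inputs are not jointly Gaussian across time.

## 5 EXAMPLES

**Chaotic systems.** Lorenz-63, Lorenz-96 and Galerkin truncations of Kolmogorov flow satisfy (A) and (B) under nondegenerate additive noise, by their energy estimates. Their divergences are constant. The rate $k$ is $41/9$ for classical Lorenz-63, $1$ for Lorenz-96 in every dimension, and the mean damping rate of the retained modes for Kolmogorov flow.

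For Lorenz-63 with $\tau=0.1$ and $D=1$, the change in (5) exceeds 9% at every noise level. For weak noise, the observables in Corollary 1 probe fine scales of the attractor, and coarse statistics may change much less.

**Damped rotations.** A planar linear drift with eigenvalues $-k\pm i\omega$ and rotational symmetry keeps its Gaussian law when $D=1+k\tau+\omega^2\tau^2/(1+k\tau)$. Two such blocks with different $k$ can share the same $(\tau,D)$ and so keep an anisotropic Gaussian. Hence Theorem 3(a) needs its gradient hypothesis, and Theorem 3(b) needs more than one coupling.

## 6 CONCLUSION

Under (A) and (B), Ornstein–Uhlenbeck coupling of additive inputs at fixed diffusivity always changes the stationary law. In dimension at least two, a regular diffusion nevertheless has an equivalent generator whose states are unaffected by any admissible coupling. The two generators have the same path law under white inputs, so no score of their forecasts can tell them apart. Exact state preservation must therefore come from the way the noise enters the model.

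Our results concern continuous-time Markov generators and do not cover networks that emit whole windows. Theorems 4 and 5 are existence results that use the one-time densities and many noise channels. We have not classified the nongradient drifts that can be retuned at one isolated correlation time.

## A RELATED WORK

**Contraction and information.** Lemma 1 below is a known entropy balance (Baxendale, 1989; Bedrossian et al., 2022). Applied to a state and its input, it is related to information flow in stochastic thermodynamics (Horowitz & Esposito, 2014). Theorem 1 combines it with a Cramér–Rao argument that uses the fixed Gaussian law of the input.

**Short correlation times.** Expansion (12) is classical (Sancho et al., 1982). The identity that we apply to it is the Bohm-potential identity; see Gianazza et al. (2009). Our contribution there is the rigidity conclusion for arbitrary drifts.

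**Measure-preserving randomness.** Murray & Elliott (2012) make Monte Carlo samplers tolerate dependent inputs through updates on an enlarged state space. Sudakov (1979) decomposes doubly stochastic densities into measurable measure-preserving maps. Divergence-free frames for Brownian motion are known on symmetric spaces (Fang & Luo, 2018). Theorem 4 gives smooth finite frames for general coefficients on the original state space. Its drift is the probability flow used by Song et al. (2021).

## B THE CONTRACTION INEQUALITY

Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one on the unit ball. When all moments are finite, these cutoffs extend the stationarity identity $\mathbb E\mathcal Lf=0$ to every tame $f$.

Choose smooth functions $0\le\eta_n\uparrow1$ with compact support in $(0,\infty)$. Define $\beta=\beta_n$ by $\beta''(r)=\eta_n(r)/r$ and $\beta(0)=\beta'(0)=0$. Then $\beta'$ is bounded, $0\le\beta(r)\le C_nr$, and

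$$r\beta'(r)-\beta(r)=\int_0^r\eta_n\ \uparrow\ r .$$

**Lemma 1 (Entropy balance).** *Let $\lambda$ have a positive density with tame logarithm. Let $\mathcal L=B-\sum_lA_l^*A_l$, where $B,A_l$ are tame vector fields acting as derivations and adjoints are taken in $L^2(\lambda)$. If $p\lambda$ is an invariant probability with $p$ smooth and all moments finite, then*

$$\sum_l\int_{p>0}\frac{|A_lp|^2}{p}\,d\lambda=-\int p\operatorname{div}_\lambda B\,d\lambda .$$

*Proof.* Stationarity reads $\operatorname{div}_\lambda(pB)+\sum_lA_l^*A_lp=0$. Multiplying by $\chi_R\beta'(p)$ and integrating by parts gives

$$\sum_l\int\chi_R\,\beta''(p)|A_lp|^2d\lambda=-\int\chi_R\,[p\beta'(p)-\beta(p)]\operatorname{div}_\lambda B\,d\lambda+\int\beta(p)\,\mathcal L\chi_R\,d\lambda .$$

The last term vanishes as $R\to\infty$, since $\beta(p)\le C_np$. Then let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. □

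Under (B), $\mu$ has a smooth density by Hörmander's theorem (Hörmander, 1967). Lemma 1 with Lebesgue measure and $A_i=V_i$ gives

$$\mathcal I(\mu)=\Lambda_\mu. \tag{7}$$

**Proof of Theorem 1.** Let $\gamma$ be the standard Gaussian law of $u=(u_1,\dots,u_J)$, and put $\lambda=dx\otimes\gamma$. The joint process has operator

$$\mathcal L=(b+Vz)\cdot\nabla_x-\sum_j\tau_j^{-1}\nabla_{u_j}^*\nabla_{u_j}.$$

Brackets of the $u$-derivatives with the drift produce the $V_i$, so (B) implies Hörmander's condition for $\mathcal L$. The invariant law is therefore $p\lambda$ with $p$ smooth. Its $u$-marginal is $\gamma$.

Put $y_j=\nabla_{u_j}\log p$ on $\{p>0\}$, and note that $\nabla p=0$ on $\{p=0\}$. Since $\operatorname{div}V_i=0$, Lemma 1 gives

$$\sum_j\tau_j^{-1}\,\mathbb E|y_j|^2=\Lambda_\nu. \tag{8}$$

In particular, $\Lambda_\nu\ge0$.

Define

$$g=V^\top\nabla\varphi(X),\qquad G=\mathbb E|g|^2,\qquad c_j=\mathbb E[g\cdot u_j],\qquad \tilde g=g-\frac1m\sum_lc_lu_l .$$

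Then $\mathbb E[\tilde g\cdot u_j]=0$ and $\mathbb E|\tilde g|^2=G-m^{-1}\sum_lc_l^2$. Gaussian integration by parts gives

$$\mathbb E[\tilde g\cdot y_j]=\mathbb E[\tilde g\cdot u_j-\operatorname{div}_{u_j}\tilde g]=c_j .$$

By Cauchy–Schwarz,

$$c_j^2\le\mathbb E|y_j|^2\Big(G-\frac1m\sum_lc_l^2\Big). \tag{9}$$

Divide by $\tau_j$, sum over $j$, and use (8). With $k=\Lambda_\nu/m$, this yields

$$\sum_jc_j^2\,(\tau_j^{-1}+k)\le\Lambda_\nu G .$$

Stationarity of $\varphi(X)$ gives $-\mathbb E\,b\cdot\nabla\varphi=\sum_js_jc_j$. A second application of Cauchy–Schwarz gives

$$\Big(\sum_js_jc_j\Big)^2\le\Lambda_\nu G\sum_j\frac{s_j^2}{\tau_j^{-1}+k}=\Lambda_\nu G\,T(k),$$

which is (3).

For (4), take $\varphi=\chi_R\beta'(\nu)$. Integration by parts gives

$$\mathbb E_\nu\,b\cdot\nabla\varphi=-\int\chi_R[\nu\beta'(\nu)-\beta(\nu)]\operatorname{div}b\,dx+\int\beta(\nu)\,b\cdot\nabla\chi_R\,dx .$$

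This tends to $\Lambda_\nu$ as $R\to\infty$ and then $n\to\infty$. Also $\limsup_R\mathbb E_\nu|V^\top\nabla\varphi|^2\le\mathcal I(\nu)$, because $\beta'$ is bounded and $\beta''(r)\le1/r$. Thus (3) implies (4). □

We will also use the following result (Ambrosio et al., 2008, Proposition 8.1.8).

**Lemma 2 (Transport).** *Let a weakly continuous family of probabilities solve $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0$ on a bounded time interval. Suppose that $\mathbb E_{\mu_t}|v_t|$ is integrable in time, as are the supremum and Lipschitz constant of $v_t$ on each compact set. Then the flow of $v$ exists on that interval from $\mu_0$-almost every point and sends $\mu_0$ to $\mu_t$.*

**Proof of Theorem 2.** If statement 1 holds, (4) and (7) give $\Lambda_\mu\le T(\Lambda_\mu/m)\Lambda_\mu$. Since $T(k)<1$ for $k>0$, statement 2 follows.

If statement 2 holds, (7) gives $V_i\cdot\nabla\mu=0$, so $\operatorname{div}(\mu V_i)=0$. The stationary equation then reduces to $\operatorname{div}(\mu b)=0$, which proves statement 3.

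If statement 3 holds, Lemma 2 shows that the flow preserves $\mu$ for almost every input path. Hence $\mu\otimes\gamma$ is invariant, which proves statement 4. Statement 4 implies statement 1.

Finally, an integrable density cannot be constant along all lines in a fixed direction. This proves the last claim. □

**Lemma 3.** *Under (A) with $V=I$, the density $\mu$ is positive and $\ell=\log\mu$ is tame.*

*Proof.* The density solves $\Delta\mu-b\cdot\nabla\mu-(\operatorname{div}b)\mu=0$, so it is positive by Harnack's inequality. Fix $q$. For $N$ large, rescale the ball of radius $r=(1+|x|)^{-N}$ about $x$ to the unit ball. The coefficients are then bounded in $C^q$, uniformly in $x$. Harnack's inequality and interior elliptic estimates give $|\nabla^j\mu(x)|\le Cr^{-j}\mu(x)$ for $j\le q$. □

**Proof of Corollary 1.** The three $\mu$-means agree by (7) and integration by parts, and are positive by Theorem 2. Let $\varepsilon$ be the largest relative change, and assume $\varepsilon<1$, since otherwise there is nothing to prove. The function $r\mapsto rT(r/d)$ increases, while $T$ decreases. Applying (3) to $\varphi=\ell$ therefore gives $(1-\varepsilon)^2\le(1+\varepsilon)^2T(k)$, which is (5). □

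## C RIGIDITY UNDER RETUNING

Here $V=I$, $\Lambda=\Lambda_\mu=kd>0$ and $s=\sqrt{D/\tau}$. Suppose that a single-scale coupling keeps $\mu$.

White-noise stationarity of $|X|^2/2$ gives $\mathbb E[X\cdot b]=-d$. Stationarity of the same function under the coupling then gives $s\,\mathbb E[X\cdot u]=d$. Stationarity of $X\cdot u$ gives $\mathbb E[b\cdot u]+sd=\tau^{-1}\mathbb E[X\cdot u]$. Together,

$$d=Dd+s\tau\,\mathbb E[b\cdot u]. \tag{10}$$

Put $w=b-\nabla\ell$. This field preserves $\mu$, so $\mathbb E_\mu[w\cdot\nabla f]=0$ for every tame $f$.

**Proof of Theorem 3(a).** If $b$ is a gradient, then $w$ is the gradient of a tame function. Hence $\mathbb E|w|^2=0$ and $b=\nabla\ell$.

Stationarity of $\ell(X)$ gives $c:=\mathbb E[\nabla\ell\cdot u]=-\Lambda/s$, so (10) yields $D=1+k\tau$. Apply (9) with $\varphi=\ell$. By (7) and (8), its two sides are

$$c^2=\frac{\tau\Lambda^2}{D}\qquad\text{and}\qquad\tau\Lambda\Big(\Lambda-\frac{\tau\Lambda^2}{Dd}\Big)=\frac{\tau\Lambda^2}{D}.$$

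Thus Cauchy–Schwarz is an equality. For some constant $\theta$,

$$\nabla_up=\theta\,(\nabla\ell(x)-cu/d)\,p .$$

This holds on $\{p>0\}$ by continuity, and both sides vanish on $\{p=0\}$.

Solving in $u$ shows that, given $X=x$, the input $u$ is Gaussian. Its covariance is a constant positive multiple of $I$, and its mean is a constant multiple of $\nabla\ell(x)$. The value of $c$ forces the latter multiple to be $-1/s$. The velocity $v=\nabla\ell(X)+su$ is therefore independent of $X$, with law $\mathcal N(0,r^2I)$ for some $r>0$.

The velocity satisfies

$$dv=\big[\nabla^2\ell\,v-\tau^{-1}(v-\nabla\ell)\big]dt+s\sqrt{2/\tau}\,dW .$$

Apply stationarity to $f(X)v_iv_j$, with $f\in C_c^\infty$. Terms odd in $v$ vanish, leaving

$$r^2\,\mathbb E[f\,\partial_{ij}\ell]=\tau^{-1}(r^2-s^2)\,\delta_{ij}\,\mathbb Ef .$$

Hence $\nabla^2\ell$ is a constant multiple of $I$. Since $\mathbb E\Delta\ell=-\Lambda$, it equals $-kI$.

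Conversely, this linear drift has a Gaussian stationary law with covariance $T(k)I/k$, and $T(k)=1$ when $D=1+k\tau$. □

**Proof of Theorem 3(b).** We suppress the index of the sequence. Equation (10) gives $|D-1|\le C\sqrt{D\tau}$, so $D\to1$. Put $\eta=s\tau=\sqrt{D\tau}$.

Let $H_n$ be the $n$th Hermite tensor, so that $H_1=u$ and $H_2=u\otimes u-I$. For a tame symmetric tensor field $F$, set $M_n(F)=\mathbb E\langle F(X),H_n(u)\rangle$. Both marginals are fixed, so $M_n(F)=O(1)$. Stationarity and the Hermite recurrence give, for $n\ge1$,

$$nM_n(F)=\tau M_n(b\cdot\nabla F)+\eta\big[M_{n+1}(\nabla F)+nM_{n-1}(\operatorname{div}F)\big], \tag{11}$$

where $\nabla F$ is symmetrized. Three successive applications give $M_n(F)=O(\eta^{\min(n,3)})$. Substituting these bounds back,

$$M_1(F)=\eta\,\mathbb E\operatorname{div}F+O(\eta^3),\qquad M_2(F)=\eta^2\,\mathbb E\operatorname{div}\operatorname{div}F+O(\eta^4).$$

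For tame $\varphi$, equation (11) with $n=1$ and $F=\nabla\varphi$ now yields

$$sM_1(\nabla\varphi)=D\,\mathbb E\Delta\varphi+D\tau\,\mathbb E\operatorname{div}(\nabla^2\varphi\,b)+D^2\tau\,\mathbb E\Delta^2\varphi+O(\tau^2).$$

By stationarity under the coupled and white inputs, the left side equals $-\mathbb E\,b\cdot\nabla\varphi=\mathbb E\Delta\varphi$. White-noise stationarity also gives $\mathbb E\,b\cdot\nabla\Delta\varphi=-\mathbb E\Delta^2\varphi$. Since $D\to1$,

$$\frac{D-1}{\tau}\,\mathbb E\Delta\varphi+\mathbb E[\nabla^2\varphi:\nabla b]\longrightarrow0. \tag{12}$$

Taking $\varphi=|x|^2/2$ shows that $(D-1)/\tau\to k$. Taking $\varphi=\ell$ then gives $\mathbb E[\nabla^2\ell:\nabla b]=k^2d$.

The nongradient part of the drift contributes nothing to this expression. Indeed,

$$\sum_i\partial_i(\mu\,\partial_{ij}\ell)=\mu\,\partial_j\big(\Delta\ell+\tfrac12|\nabla\ell|^2\big),$$

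so

$$\mathbb E[\nabla^2\ell:\nabla w]=-\mathbb E\big[w\cdot\nabla(\Delta\ell+\tfrac12|\nabla\ell|^2)\big]=0 .$$

Consequently $\mathbb E\|\nabla^2\ell\|_F^2=k^2d$, and

$$\mathbb E\|\nabla^2\ell+kI\|_F^2=k^2d-2k^2d+k^2d=0 .$$

Thus $\nabla^2\ell=-kI$ everywhere. □

## D STATE-PRESERVING GENERATORS

**Proof of Proposition 1.** Sufficiency follows from Lemma 2. For necessity, regard the fields as derivations and fix $\varphi\in C_c^\infty$. Stationarity gives

$$\mathbb E_\mu[b\varphi]+\sum_l\tau_l^{-1/2}\,\mathbb E[u_lV_l\varphi]=0 .$$

Letting all $\tau_l\to\infty$ shows that $b$ preserves $\mu$.

Next fix $i$, take $\tau_i=\tau\to0$, and take $\tau_l=1/\tau$ for $l\ne i$. Stationarity of $u_iV_i\varphi$ and of $(u_i^2-1)V_i^2\varphi$ gives, respectively,

$$\tau^{-1/2}\,\mathbb E[u_iV_i\varphi]=\mathbb E[u_i^2V_i^2\varphi]+O(\sqrt\tau),\qquad\mathbb E[(u_i^2-1)V_i^2\varphi]=O(\sqrt\tau).$$

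Hence $\mathbb E_\mu V_i^2\varphi=0$ for every $\varphi\in C_c^\infty$. Apply this to $\varphi\circ e^{tV_i}$. The bounded function $t\mapsto\mathbb E_\mu[\varphi\circ e^{tV_i}]$ has zero second derivative, so it is constant. Thus $V_i$ preserves $\mu$. □

**Lemma 4 (Measure-preserving frames).** *Let $d\ge2$. Let $\mu_t>0$ and positive definite $a_t$ be smooth in $(t,x)$. There are smooth fields $V_1,\dots,V_m$, with $m$ depending only on $d$, such that*

$$\sum_iV_i\otimes V_i=a_t,\qquad\operatorname{div}(\mu_tV_i)=0 .$$

*They can be chosen independent of time if $\mu_t$ and $a_t$ are.*

*Proof.* Put $A=\mu_t^2a_t$ and

$$g_t=(\det A)^{1/(d-1)}A^{-1}.$$

The cofactor matrix of $g_t$ is $(\det g_t)g_t^{-1}=A$.

By Nash (1956), every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space whose dimension depends only on its own. Apply this to the metric $dt^2+g_t$, extended to a neighborhood of $[0,\infty)\times\mathbb R^d$. In the time-independent case, apply it to $g$ alone. We obtain smooth functions $f_1,\dots,f_N$ with

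$$\sum_{n=1}^N\nabla_xf_n\otimes\nabla_xf_n=g_t .$$

For each index set $K=\{n_1<\dots<n_{d-1}\}$, define a field $U_K$ by

$$U_K\cdot\xi=\det(\nabla_xf_{n_1},\dots,\nabla_xf_{n_{d-1}},\xi).$$

It is divergence-free, because $df_{n_1}\wedge\dots\wedge df_{n_{d-1}}$ is closed on each time slice. Its components are the signed maximal minors of the rows $K$ of $D_xf$. The Cauchy–Binet formula therefore gives

$$\sum_KU_K\otimes U_K=\operatorname{cof}\big((D_xf)^\top D_xf\big)=A .$$

The fields $V_K=U_K/\mu_t$ have both required properties. □

The lemma fails for $d=1$, where its conclusion forces $\mu_t^2a_t$ to be constant in $x$.

**Proof of Theorem 4.** Take the fields of Lemma 4. Since $\operatorname{div}(\mu_tV_i)=0$,

$$w_t\cdot\nabla\varphi+\sum_i(V_i\cdot\nabla)^2\varphi=w_t\cdot\nabla\varphi+\mu_t^{-1}\operatorname{div}(\mu_ta_t\nabla\varphi)=b_t\cdot\nabla\varphi+a_t:\nabla^2\varphi .$$

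The operators agree, so uniqueness in law for smooth coefficients proves (a).

The Fokker–Planck equation is $\partial_t\mu_t+\operatorname{div}(\mu_tw_t)=0$. For each fixed input path, it remains true with $w_t$ replaced by $w_t+\sum_iz_i(t)V_i$. Regularity, admissibility and the bound $|V_i|^2\le\operatorname{tr}a_t$ give the hypotheses of Lemma 2 almost surely. The conditional law of $X_t$ given the entire input path is therefore $\mu_t$, which proves (b). □

**Proof of Theorem 5.** Let $\operatorname{Aut}(\mu)$ be the group of invertible $\mu$-preserving maps, modulo null sets. With convergence in measure, it is a separable metrizable topological group. We use two published results.

- Two smooth positive volume forms of equal finite mass on $\mathbb R^d$ are related by a diffeomorphism (Greene & Shiohama, 1979). Thus $(\mathbb R^d,\mu)$ is diffeomorphic to the open unit cube with Lebesgue measure.
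- For $d\ge2$, every measure-preserving map of the cube is an $L^2$ limit of time-one maps of smooth, time-dependent, divergence-free fields with compact support in its interior (Brenier & Gangbo, 2003).

*The generator.* Approximate time-dependent fields by fields that are piecewise constant in time. By the two results and separability, there are countably many smooth, compactly supported, $\mu$-preserving fields $Q_n$ whose flows generate a dense subgroup $\mathcal G$ of $\operatorname{Aut}(\mu)$.

Rescale them so that $\sum_n\|Q_n\|_{C^n}<\infty$ and $\sum_nQ_n\otimes Q_n\le a/2$. Apply Lemma 4 to $a-\sum_nQ_n\otimes Q_n$, and adjoin the $Q_n$ to the resulting fields. By summability, the proof of Theorem 4 applies to this family.

*Step 1: deterministic approximation.* Extend $Y$ to a two-sided sequence and fix a finite partition of $\mathbb R^d$. The path space of $Y$ and $(\mathbb R^d,\mu)$ are nonatomic standard probability spaces. There is thus an isomorphism between them that sends $\{Y_0\in P\}$ to $P$ for every cell $P$.

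This isomorphism turns the shift into some $S\in\operatorname{Aut}(\mu)$. The sequences of cells visited by $(S^nX_0)$ and by $(Y_n)$ have the same law. By refining the partition, it suffices to approximate $(S^nX_0)$.

*Step 2: periodic inputs.* Let $\psi_t$ be the flow of $w$. It belongs to $\operatorname{Aut}(\mu)$ by Lemma 2, applied to $w$ and $-w$. Choose $h\in\mathcal G$ close to $\psi_{-\Delta}S$.

Run the finitely many flows composing $h$ in succession during $[0,\epsilon]$, at speeds proportional to $1/\epsilon$. Apply zero input until time $\Delta$, and repeat periodically. As $\epsilon\to0$, the time-$\Delta$ map converges in measure to $\psi_\Delta h$. Composition is continuous in $\operatorname{Aut}(\mu)$, so the frames approximate $(S^nX_0)$ in law. The resulting input $c(t)$ is bounded, piecewise constant and uses finitely many channels.

*Step 3: Gaussian input marginals.* Fix a small $q>0$. Let the whole path $\tilde c$ equal $c$ with probability $1-q$, and $-(1-q)c/q$ otherwise. Then $\mathbb E\tilde c(t)=0$. Choose $\sigma$ so that $\sum_i|\tilde c_i(t)|\le\sigma\sqrt{2/\pi}$ always holds.

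Divide time into slots of length $\delta$. Given $\tilde c$, draw a constant input independently on each slot. On the slot starting at $t$, use the density

$$1+\frac{1}{\sigma\sqrt{2/\pi}}\sum_i\tilde c_i(t)\operatorname{sgn}z_i$$

relative to $\mathcal N(0,\sigma^2I)$. This is a probability density with mean vector $\tilde c(t)$. Its average over $\tilde c$ is one, so the input has exactly the law $\mathcal N(0,\sigma^2I)$ at every time.

As $\delta\to0$, the law of large numbers and summability give

$$\int_0^t\sum_i\big(z_i(r)-\tilde c_i(r)\big)V_i\,dr\longrightarrow0$$

in probability, in $C^1$ on compact sets and locally uniformly in $t$. The time integrals of the local $C^1$ norms of $\sum_iz_iV_i$ stay bounded in probability. Integration by parts in time and Gronwall's inequality, up to exit from a large ball, show that the trajectories converge in probability to those driven by $\tilde c$.

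Since $\tilde c=c$ with probability $1-q$, a diagonal choice of the parameters completes the proof. □
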